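\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gen}{GenError}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Direct Proof of the Spectral Gap Bound for ReLU Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dhayalkar bounds the expected generalization error of a ReLU network by
$CL_f^2/\lambda_2$, where $L_f$ is a Lipschitz bound for the network and
$\lambda_2$ is the spectral gap of its ReLU Transition Graph (RTG). His
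argument measures the error by the variance of the output across linear
regions and applies a Poincar\'e inequality on the graph. For this measure of
error we give a two-line proof, using only the Lipschitz condition and the
trace of the Laplacian. It covers every ReLU network, gives an explicit
constant, and yields a stronger bound in which $\lambda_2$ does not appear. If
the error is read instead as the gap between test and training loss, we show
that the statement is false, already for one hidden neuron. Under that reading
we prove it for learning rules that fit their data, and we prove a corrected
form for arbitrary binary classifiers.
\end{abstract}

\section{Introduction}
A ReLU network cuts its input space into finitely many convex regions and is
affine on each of them. The \emph{ReLU Transition Graph (RTG)} of~\cite{rtg}
records which regions are neighbors. It is natural to ask whether the
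connectivity of this graph says anything about how the network generalizes.

The main generalization theorem of Dhayalkar~\cite[Thm.~IV.2]{source} states
that
\begin{equation}\label{eq:target}
\E[\Gen(f)]\le \frac{C\,L_f^2}{\lambda_2}.
\end{equation}
Here $L_f$ bounds the Lipschitz constant of the network $f$, $\lambda_2$ is the
second eigenvalue of the normalized Laplacian of the RTG, and $C$ may depend on
the input distribution and on the regions.

The quantity $\Gen$ has no formal definition in~\cite{source}, and two meanings
are used there. The proof sketch takes it to be proportional to $\Var(\phi)$,
where $\phi$ lists the values of $f$ at the centroids of the regions. The
experiments measure training accuracy minus test accuracy. These meanings are
not equivalent, so we treat both. We reserve the symbol $\Gen$ for the first.

The sketch introduces an edge energy $\mathcal E(\phi)$ and invokes the
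Poincar\'e inequality $\lambda_2\Var(\phi)\le\mathcal E(\phi)$. A further step,
left implicit, bounds the energy in terms of $L_f^2$. Our observation is that
there is no need to pass through the edges. The Lipschitz condition compares
any two points, so it bounds the variance at once. The factor $1/\lambda_2$ can
then be inserted because $\lambda_2\le2$.

\vspace{0.5em}
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove~\eqref{eq:target} for every ReLU network, with the error
measured as in the original argument (Theorem~\ref{thm:main}). Our graph-free
bound is never larger than the bound that argument produces
(Proposition~\ref{prop:constant}) and can be smaller by an unbounded factor.
\item We show that~\eqref{eq:target} is false for the train--test gap of a
general learning rule (Proposition~\ref{prop:false}), so it has no proof at
that level of generality.
\item For the train--test gap, we prove~\eqref{eq:target} when the rule fits
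its data (Theorem~\ref{thm:fit}). For arbitrary binary classifiers we prove it
with a margin and an additive term (Proposition~\ref{prop:margin}).
\end{itemize}
The proof of Theorem~\ref{thm:main} uses none of our other results, and nothing
in this paper relies on a result of~\cite{source} or~\cite{rtg}.

\section{Related Work}
\paragraph{Graphs of Linear Regions}
The RTG framework is developed in~\cite{rtg,source}. Gaines and
Bi~\cite{gaines} study the same adjacency structure and show that, for generic
weights, its average degree is at most twice the input dimension. The sketch
in~\cite{source} is the only earlier argument for~\eqref{eq:target} that we
know of.

\paragraph{Variance and Spectral Gaps}
Both ingredients of our main proof are classical. The trace bound on
$\lambda_2$ appears in Chung~\cite[Lemma~1.7]{chung}. It is folklore that an
$L$-Lipschitz map between Euclidean spaces multiplies variance by at most
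$L^2$. For the path metric of a graph, the largest variance of a $1$-Lipschitz
function is the spread constant of Alon, Boppana and Spencer~\cite{abs}.

\paragraph{Scale and Margins}
Rescaling a classifier changes its Lipschitz constant and none of its
predictions. This is the familiar reason for normalizing complexity measures by
a margin~\cite{bft,neyshabur}, and it is the idea behind our counterexample.

\paragraph{Generalization of Lipschitz Predictors}
Theorem~\ref{thm:fit} combines the nearest-neighbor comparison of Cover and
Hart~\cite{cover} with the replace-one device of stability
theory~\cite{bousquet}. Perera et al.~\cite{perera} also control Lipschitz
interpolators through the distance to the nearest training input.
Proposition~\ref{prop:margin} is a one-cell version of the partition argument
of Xu and Mannor~\cite{xu}.

\paragraph{Our Contributions in Context}
We claim no novelty for these tools. Our contribution is to show
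that~\eqref{eq:target} needs no information about the edges of the RTG, and to
separate the readings under which it holds from one under which it fails.

\section{Preliminaries and Definitions}
Norms are Euclidean and $\sigma(t)=\max(t,0)$. The random input $X$ takes
values in a closed convex set $\Omega\subseteq\R^d$, which may be all of
$\R^d$.

\begin{definition}[Network and Regions]
A \emph{ReLU network} $f:\Omega\to\R^k$ is a composition of affine maps and
coordinatewise applications of $\sigma$. Its \emph{linear regions}
$R_1,\dots,R_N$ are the classes of inputs that activate the same set of hidden
neurons. A \emph{Lipschitz bound} is a number $L_f$ with
$\|f(x)-f(x')\|\le L_f\|x-x'\|$ for all $x,x'\in\Omega$. If $f$ is random,
$L_f$ is a fixed number for which this holds almost surely.
\end{definition}

\begin{definition}[RTG and Spectral Gap~\cite{rtg,source}]
The \emph{RTG} has one vertex per region. Two regions are joined when exactly
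one neuron has different states on them. Let $A$ be the adjacency matrix, with
positive edge weights if desired, and let $D$ be the diagonal matrix of its row
sums. The \emph{normalized Laplacian} is
\[
\mathcal L=D^{-1/2}(D-A)D^{-1/2},
\]
with zero rows and columns at isolated vertices. It is positive semidefinite
and its diagonal entries are $0$ or $1$. Its eigenvalues are
$0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.
\end{definition}

Whenever $\lambda_2$ is mentioned we assume $N\ge2$, so that it exists. If
$\lambda_2=0$, a bound with $\lambda_2$ in the denominator is read as
$+\infty$.

\begin{definition}[Error as Variance Across Regions]\label{def:gen}
Give each region $R_i$ a centroid $c_i\in\Omega$ and a weight $p_i\ge0$, with
$\sum_ip_i=1$. For a family of vectors $\psi=(\psi_i)$, put
$\bar\psi=\sum_ip_i\psi_i$ and
\begin{equation}\label{eq:var}
\Var(\psi)=\sum_ip_i\|\psi_i-\bar\psi\|^2=\min_a\sum_ip_i\|\psi_i-a\|^2 .
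\end{equation}
Let $\phi_i=f(c_i)$. Following the proof of~\cite[Thm.~IV.2]{source}, set
\[
\Gen(f)=\kappa\Var(\phi),
\]
where $\kappa>0$ is a fixed constant of proportionality.
\end{definition}

The weights, and the meaning of the centroid of an unbounded region, are left
open in~\cite{source}. We therefore allow \emph{any} weights $p_i$ and
\emph{any} points $c_i\in\Omega$.

\begin{definition}[Train--Test Gap]
Let $Z=(X,Y)$ and $Z_j=(X_j,Y_j)$, $1\le j\le n$, be independent and
identically distributed. A \emph{learning rule} measurably assigns a ReLU
network $f_S$ to the sample $S=(Z_1,\dots,Z_n)$. For a loss $\ell$, its
expected gap is
\[
\Gap=\E\Big[\ell(f_S(X),Y)-\frac1n\sum_{j=1}^n\ell(f_S(X_j),Y_j)\Big].
\]
The \emph{squared loss} is $\ell(u,y)=\|u-y\|^2$. For $k=1$ and labels $\pm1$,
the \emph{zero--one loss} is $\ell(u,y)=\mathbf 1\{yu\le0\}$. Its gap is the
expected training accuracy minus the expected test accuracy.
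\end{definition}

\section{Theoretical Framework}
We begin with the main theorem and its constant, and then turn to the
train--test gap.

\begin{theorem}[Spectral Gap Bound]\label{thm:main}
Let $f$ be a ReLU network, fixed or random, with Lipschitz bound $L_f$. Put
$C=2\kappa\,\E[\Var(c)]$. Then, for every value taken by $\lambda_2$,
\[
\E[\Gen(f)]\le\frac{C L_f^2}{2}\le\frac{C L_f^2}{\lambda_2}.
\]
\end{theorem}

\begin{proof}
Choosing $a=f(\bar c)$ in~\eqref{eq:var} gives
\begin{equation}\label{eq:main}
\Var(\phi)\le\sum_ip_i\|f(c_i)-f(\bar c)\|^2\le L_f^2\Var(c).
\end{equation}
Multiply by $\kappa$ and take expectations to get the first inequality. For the
second, $(N-1)\lambda_2\le\tr\mathcal L\le N$, so $\lambda_2\le2$.
\end{proof}

\textit{Interpretation.} The constant involves only the centroids and weights
of the regions, as~\eqref{eq:target} permits. Since~\eqref{eq:main} holds for
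each network separately, one may also use the exact Lipschitz constant of a
random network and keep it inside the expectation. The same proof covers any
notion of error that is at most $\kappa\Var(\phi)$.

\medskip
To compare with~\cite{source}, suppose that $\lambda_2>0$. Let $(w_{ij})$ be
the matrix $A$ scaled so that its entries sum to $1$, and put
\[
\mathcal E(\psi)=\tfrac12\sum_{i,j}w_{ij}\|\psi_i-\psi_j\|^2 .
\]
For the \emph{degree weights} $p_i=\sum_jw_{ij}$, the variational formula for
$\lambda_2$~\cite[Ch.~1]{chung}, applied to each coordinate, gives
\begin{equation}\label{eq:poincare}
\lambda_2\Var(\psi)\le\mathcal E(\psi)\quad\text{for all }\psi .
\end{equation}
This is the inequality used in the original sketch. Completing that sketch with
the estimate $\mathcal E(\phi)\le L_f^2\mathcal E(c)$ yields
\begin{equation}\label{eq:old}
\Var(\phi)\le L_f^2\,\mathcal E(c)/\lambda_2 .
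\end{equation}

\begin{proposition}[Size of the Constant]\label{prop:constant}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Omega$ lies in a ball of radius $r$, then $\Var(c)\le r^2$.
\item[(b)] If $\E\|X\|^2<\infty$, $p_i=\PP(X\in R_i)$, and
$c_i=\E[X\mid X\in R_i]$ whenever $p_i>0$, then
$\Var(c)\le\E\|X-\E X\|^2$.
\item[(c)] For the degree weights, $\Var(c)\le\mathcal E(c)/\lambda_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $a$ in~\eqref{eq:var} be the center of the ball. For (b), take
$a=\E X$ and use Jensen's inequality in the form
$\|c_i-a\|^2\le\E[\|X-a\|^2\mid X\in R_i]$. For (c), take $\psi=c$
in~\eqref{eq:poincare}.
\end{proof}

\textit{Implication.} By (c), our bound~\eqref{eq:main} implies~\eqref{eq:old},
so the shorter proof loses nothing in the constant. This comparison is the only
use we make of~\eqref{eq:poincare}.

\textit{Usefulness.} In cases (a) and (b), one constant serves for all depths,
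widths and numbers of regions. On the square $[-1,1]^2$ used in the experiments
of~\cite{source}, one can take $C=4\kappa$.

\begin{proposition}[Failure for the Train--Test Gap]\label{prop:false}
Fix $n\ge1$. Let $X$ be uniform on $[-1,1]$ and let $Y$ be an independent
uniform sign. For $\varepsilon>0$, consider the rule
\[
f_S(x)=\varepsilon Y_1\,(1+\sigma(x)).
\]
Its regions do not depend on $S$ or $\varepsilon$, and it has $\lambda_2=2$ and
Lipschitz constant $L_f=\varepsilon$. Its gap is $1/(2n)$ for the zero--one
loss and $5\varepsilon/(2n)$ for the squared loss. Hence, for either loss, no
finite $C$ depending only on the data distribution, the sample size and the
regions gives $\Gap\le CL_f^2/\lambda_2$ for all rules.
\end{proposition}

\begin{proof}
The regions are $\{x\le0\}$ and $\{x>0\}$. The RTG is thus a single edge, with
eigenvalues $0$ and $2$. For $j\ge2$ the pair $Z_j$ is independent of $f_S$, so
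its expected loss equals the expected test loss. Therefore
\[
n\Gap=\E\,\ell(f_S(X),Y)-\E\,\ell(f_S(X_1),Y_1).
\]
For the zero--one loss, the two terms are $1/2$ and $0$. For the squared loss,
expand $(u-y)^2=u^2-2yu+1$. We have $\E f_S(X)^2=\E f_S(X_1)^2$, while
$\E[Yf_S(X)]=0$ and $\E[Y_1f_S(X_1)]=5\varepsilon/4$. This gives
$n\Gap=5\varepsilon/2$. For any fixed $C$, both gaps exceed $C\varepsilon^2/2$
once $\varepsilon$ is small.
\end{proof}

\textit{Interpretation.} The proportionality in Definition~\ref{def:gen} cannot
be derived for the train--test gap. For the zero--one loss the failure is not
special to this rule. Take any rule with a Lipschitz bound and a positive gap,
and multiply its output layer by $\varepsilon>0$. The gap and the RTG are
unchanged, while $L_f^2$ is multiplied by $\varepsilon^2$.

\medskip
Requiring the network to fit its data fixes the output scale, and this restores
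the bound.

\begin{theorem}[Rules That Fit Their Data]\label{thm:fit}
Let $n\ge2$ and $\E\|X\|^2<\infty$, and put
\[
\Delta_n=\E\min_{1\le j<n}\|X-X_j\|^2 .
\]
Suppose that $f_S$ has Lipschitz bound $L_f$ and that one of the following
holds:
\begin{enumerate}
\item[(a)] $\ell$ is the squared loss and, almost surely, $f_S(X_j)=Y_j$ for
all $j$;
\item[(b)] $\ell$ is the zero--one loss and, almost surely,
$Y_jf_S(X_j)\ge1$ for all $j$.
\end{enumerate}
Then
\[
\Gap\le4\Delta_nL_f^2\le\frac{8\Delta_nL_f^2}{\lambda_2}.
\]
\end{theorem}

\begin{proof}
The training loss is zero, so it suffices to bound the test loss. Let $g$ be
the network that the rule returns on $(Z_1,\dots,Z_{n-1},Z)$. This sample has
the same law as $S$. So, almost surely, $g$ is $L_f$-Lipschitz and fits
$Z_1,\dots,Z_{n-1},Z$ in the sense of (a) or (b). Let $J<n$ be the first index
minimizing $\|X-X_J\|$, and call the minimum $\rho$.

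In case (a), $f_S(X_J)=g(X_J)$ and $Y=g(X)$. The function $f_S-g$ is
$2L_f$-Lipschitz and vanishes at $X_J$, so $\|f_S(X)-Y\|^2\le4L_f^2\rho^2$.

In case (b), suppose that $L_f\rho<1$. Both $Y_Jf_S(X)$ and $Y_Jg(X)$ are then
at least $1-L_f\rho>0$. Since $Yg(X)\ge1$, we get $Y=Y_J$, so $f_S$ classifies
$X$ correctly. The test loss is therefore at most
$\mathbf 1\{L_f\rho\ge1\}\le L_f^2\rho^2$.

In both cases, take expectations and use $\lambda_2\le2$.
\end{proof}

\textit{Interpretation.} The constant depends only on the input distribution
and on $n$. Moreover $\Delta_n\to0$ by dominated convergence, because
$\rho\le\|X-X_1\|$ and $X$ lies almost surely in the support of its law. The
hypotheses are restrictive: they force $\|Y_1-Y_2\|\le L_f\|X_1-X_2\|$ almost
surely, which excludes label noise. The next statement allows any distribution
of binary labels.

\begin{proposition}[Arbitrary Binary Classifiers]\label{prop:margin}
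Let $Y\in\{\pm1\}$ and let the support of $X$ have diameter $\delta<\infty$.
For any rule with real output and Lipschitz bound $L_f$, let $M_S$ be the
fraction of indices $j$ with $Y_jf_S(X_j)<1$. Then
\begin{align*}
\PP\big(Yf_S(X)\le0\big)-\E M_S
&\le\delta^2L_f^2+\frac1{2\sqrt n}\\
&\le\frac{2\delta^2L_f^2}{\lambda_2}+\frac1{2\sqrt n}.
\end{align*}
\end{proposition}

\begin{proof}
The left side is at most $1$, so we may assume $\delta L_f<1$. Let
$q=\PP(Y=1)$ and let $\hat q$ be the fraction of training labels equal to $1$.
We show that, given $S$, the test error exceeds $M_S$ by at most $|q-\hat q|$.

This is clear if $M_S=1$. Otherwise $|f_S(X_j)|\ge1$ for some $j$. Since
$\delta L_f<1$, the function $f_S$ is then nonzero and has one sign $s$ on the
whole support. The test error is $\PP(Y=-s)$, and $M_S$ is at least the
fraction of training labels equal to $-s$. This proves the claim.

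Finally, $\E|q-\hat q|\le\sqrt{q(1-q)/n}\le1/(2\sqrt n)$ and $\lambda_2\le2$.
\end{proof}

\textit{Implication.} Some additive term is necessary. With the data of
Proposition~\ref{prop:false}, the rule $f_S(x)=Y_1(1+\varepsilon\sigma(x))$ has
test error $1/2$ and $\E M_S=(n-1)/(2n)$. The left side is then $1/(2n)$,
however small $L_f=\varepsilon$ is.

\section{Worked Examples}
Two exact computations show how Theorem~\ref{thm:main} behaves. Both use one
input dimension and one hidden layer.

\subsection{Example 1: Equality}
Let $f=\sigma$ on $\R$, so that $L_f=1$ and $\lambda_2=2$. Let $X$ be uniform
on $\{0,1\}$, with weights and centroids as in
Proposition~\ref{prop:constant}(b). Then $c=\phi=(0,1)$ and $p=(1/2,1/2)$, so
$\Gen(f)=\kappa/4$ and $C=\kappa/2$. Both inequalities of
Theorem~\ref{thm:main} are equalities. The factor $2$ in the definition of $C$
therefore cannot be lowered.

\subsection{Example 2: The Cost of Passing Through the Edges}
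Let $\Omega=[-1,1]$ and $0=t_1<\dots<t_m<1$. Take hidden neurons
$\sigma(x-t_j)$, with output weight $1$ for $j=1$ and $0$ for all other $j$.
The network computes $\sigma(x)$ for every $m$. Its unweighted RTG is a path
with $m$ edges, so~\cite[Ch.~1]{chung}
\[
\lambda_2=1-\cos(\pi/m)\le\pi^2/(2m^2).
\]
Thus $\lambda_2$ can be made arbitrarily small without changing any prediction.

Use the degree weights, and let the centroids be the midpoints of the regions.
The first two centroids are more than $1/2$ apart, so
$\mathcal E(c)\ge1/(8m)$. With $L_f=1$, the right side of~\eqref{eq:old} is at
least $m/(4\pi^2)$, while the right side of~\eqref{eq:main} is at most $1$.

\section{Conclusion}
When the error is the variance across regions, as in the argument
of~\cite{source}, the spectral gap bound follows from
$\Var(\phi)\le L_f^2\Var(c)$ and $\lambda_2\le2$. No edge energy, Poincar\'e
inequality or Cheeger inequality is needed. When the error is the train--test
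gap, the bound is false in general. It holds for rules that fit their data, and
it holds for all binary classifiers on bounded inputs once a margin and a
sampling term are included. In each valid form proved here, it is a consequence
of a bound that does not involve the spectral gap.

\section{Broader Impact}
These results are theoretical. Their practical consequence is
that~\eqref{eq:target} alone does not justify preferring networks with a larger
RTG spectral gap. They leave open whether the spectral gap predicts test
performance for particular training procedures.

\end{document}
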